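# Learning Hypertrees Non-Adaptively: How Many Shortest Path Queries Can Be Skipped?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an $r$-uniform $c$-hypertree of order $n$ from non-adaptive shortest path (SP) queries is known to take $\Omega(n^2)$ queries. We ask how many of the $\binom n2$ possible queries can be skipped, and show that the answers are Turán numbers. Let $s=r-c$. For hyperpaths with at least ten hyperedges, a set of queries succeeds if and only if the skipped pairs contain no $K_{2,s}$. For hyperstars, and equally for all hypertrees, the maximum number of skipped pairs is $\frac32n-O(1)$ if $s=2$, asymptotically the maximum size of a graph of girth at least five if $s=3$, and $(\frac12+o(1))\sqrt{s-2}\,n^{3/2}$ if $s\ge4$. Randomization raises this number to $\Theta(n^{2-1/(2s-2)})$ for fixed $r$. For arbitrary $r$ and $m$ hyperedges, the randomized query complexity is $\Theta(\min\{n^2,nm\log m\})$.

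**Keywords:** Hypertree, Shortest path query, Non-adaptive learning, Turán number

## 1. Introduction

Hypertrees describe overlapping groups of objects arranged in a tree-like way, as in acyclic database schemes. When only distances between objects can be measured, recovering the groups is a problem of learning from shortest path (SP) queries. If all measurements must be ordered in one batch, the learner is non-adaptive.

Fallat et al. (2024) began the study of this problem. They proved quadratic lower bounds for deterministic non-adaptive learning of uniform hyperpaths and hyperstars, with proofs that give roughly $n^2/8$ queries. Later work settled the adaptive complexity of hypertrees of diameter at least three (Fallat et al., 2025). For ordinary trees with $n\ge5$, Gerbner et al. (2025) showed that a non-adaptive learner can skip exactly $\lfloor n/2\rfloor$ pairs. For the related problem of learning a partition from same-block queries, $\Omega(n^2)$ non-adaptive queries are needed even with randomization (Black et al., 2024), and trade-offs between rounds and queries are known (Black et al., 2025; Chakrabarty et al., 2026). These partition results allow blocks of arbitrary sizes.

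Our question is how many queries *uniformity* saves. If hyperedges and their intersections may have any size, two hyperpaths can differ in a single distance, and nothing can be skipped. Suppose instead that all hyperedges have size $r$ and all intersections have size $c$, and put $s=r-c$. To our knowledge, the saving in this case has not been studied.

For hyperpaths, we characterize the successful query sets exactly. They are the complements of the $K_{2,s}$-free graphs. For example, projective planes yield exactly optimal learners for 3-uniform hyperpaths.

Hyperstars have an infinite family of obstructions, and we show that they are asymptotically as hard as all hypertrees. The saving is linear for $s=2$ and equals $(\frac12+o(1))\sqrt{s-2}\,n^{3/2}$ for $s\ge4$. For $s=3$, finding its asymptotics is equivalent to the problem of Erdős (1975) on the densest graphs of girth five.

Finally, we give tight bounds for randomized learners. They skip polynomially more pairs when $r$ is fixed, and they break the quadratic bound when $r$ is large.

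## 2. Preliminaries

We use the hypertrees of Fallat et al. (2024), in the following equivalent form. A *junction* of a hypergraph is a non-empty intersection of two hyperedges. An *$r$-uniform $c$-hypertree* on $V$ is a family of $r$-sets covering $V$ such that the junctions are pairwise disjoint $c$-sets and the incidence graph of hyperedges and junctions is a tree. It is a *hyperpath* if this tree is a path. It is a *hyperstar* if it has just one junction, its *center*. A vertex in no junction is *private*.

The distance $d(u,v)$ is the least number of hyperedges on a path from $u$ to $v$. By the tree structure, vertices at pairwise distance 1 lie in a common hyperedge.

Throughout, $r>2c\ge2$ and $s=r-c$, so $s>c$. With $m$ hyperedges, the order is $n=ms+c$. We write $\mathcal P$, $\mathcal S$ and $\mathcal T$ for the classes of hyperpaths, hyperstars and hypertrees on $V$ with these parameters, which are known to the learner. Unless stated otherwise, asymptotic statements refer to $m\to\infty$.

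### 2.1. Skipping SP Queries

An SP query $\{u,v\}$ returns $d(u,v)$. We describe a deterministic non-adaptive learner by the graph $F$ of pairs that it does *not* query.

**Definition 1** *For hypertrees $H,H'$ on $V$ with distances $d,d'$, the* difference graph *$D(H,H')$ consists of the pairs $uv$ with $d(u,v)\ne d'(u,v)$. A graph $F$ on $V$ is* safe *for a class $\mathcal H$ if it contains $D(H,H')$ for no two distinct $H,H'\in\mathcal H$. The maximum number of edges of a safe graph is denoted $\sigma(\mathcal H)$.*

Thus the non-adaptive query complexity of $\mathcal H$ is $\binom n2-\sigma(\mathcal H)$.

The Turán number $\mathrm{ex}(n,\mathcal F)$ is the maximum number of edges in an $n$-vertex graph with no subgraph in $\mathcal F$. The *codegree* of two vertices is their number of common neighbors. We need a uniform version of a classical result.

**Lemma 2 (Kővári et al. (1954); Füredi (1996a))** *As $n\to\infty$, we have $\mathrm{ex}(n,K_{2,t+1})=(\frac12+o(1))\sqrt t\,n^{3/2}$, uniformly for $1\le t\le n$.*

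**Proof** The upper bound follows from $\sum_v\binom{\deg v}2\le t\binom n2$. For every prime $q\equiv1\pmod t$, Füredi constructs a $K_{2,t+1}$-free graph on $(q^2-1)/t$ vertices with minimum degree at least $q-1$. If $t\le\log^2n$, the Siegel–Walfisz theorem provides such a prime $q\le\sqrt{tn}$ with $q\sim\sqrt{tn}$. If $t>\log^2n$, take a random graph with edge probability $(1-\varepsilon)\sqrt{t/n}$. For each fixed $\varepsilon>0$, Chernoff's bound shows that, with high probability, all codegrees are at most $t$ and the number of edges is asymptotic to its mean. ■

## 3. Learning hyperpaths

In the next theorem, necessity uses the vertex exchange of Fallat et al. (2024, Theorem 2). The new point is that this exchange is the only obstruction.

**Theorem 3** *Let $m\ge10$. A graph is safe for $\mathcal P$ if and only if it is $K_{2,s}$-free. Hence $\sigma(\mathcal P)=\mathrm{ex}(n,K_{2,s})$.*

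**Proof** For a hyperpath $e_1,\dots,e_m$, let $L(v)$ and $R(v)$ be the least and greatest index of a hyperedge containing $v$. For $u\ne v$,
$$d(u,v)=1+\max\{0,\ L(v)-R(u),\ L(u)-R(v)\}.\tag{1}$$
The *ends* are the $s$-sets $A=\{v:R(v)=1\}$ and $B=\{v:L(v)=m\}$. A vertex of $A$ has distance $L(v)$ from any other vertex $v$, and a vertex of $B$ has distance $m+1-R(v)$.

Exchanging a vertex $u\in e_1\cap e_2$ with a private vertex $v$ of $e_2$ changes exactly the distances between $\{u,v\}$ and $A$. So every copy of $K_{2,s}$ on $V$ is a difference graph.

Conversely, suppose that $D=D(H,H')$ is $K_{2,s}$-free. We show that $H=H'$. Primed symbols refer to $H'$.

First assume that $H$ and $H'$ have a common end, and orient them so that $A=A'$. The functions $L$ and $L'$ take each value equally often. If they differ, they therefore differ at two vertices, and both are joined in $D$ to all of $A$. Hence $L=L'$, and so $B=B'$. The same argument now gives $R=R'$, so $H=H'$.

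Now assume that they have no common end. Some $a\in A$ and $b\in B$ are non-adjacent in $D$. Then $d'(a,b)=m$, so we can orient $H'$ with $a\in A'$ and $b\in B'$. Let
$$X=\{v:L(v)=L'(v)\},\qquad Y=\{v:R(v)=R'(v)\}.$$
Every vertex outside $X\cup Y$ is a common neighbor of $a$ and $b$ in $D$. Thus $|X\cup Y|\ge n-s+1$.

Choose $x\in A\setminus A'$ and $y\in A'\setminus A$. Let $z\in X$ satisfy $L(z)\ge2$, so that $z\notin\{x,y\}$ and $d(x,z)=L'(z)$. Since $R'(x)\ge2$, equation (1) shows that $d'(x,z)=L'(z)$ is possible only if
$$L'(z)+R'(z)=L'(x)+1.$$
This confines $z$ to one junction of $H'$ or to the private vertices of one hyperedge. So at most $s$ such vertices $z$ are non-adjacent to $x$ in $D$. Symmetrically, at most $s$ are non-adjacent to $y$. At most $s-1$ are adjacent to both. Adding the $r$ vertices with $L=1$, we get $|X|\le4s+c-1$.

Reversing both hyperpaths gives the same bound for $|Y|$. Hence $n-s+1\le8s+2c-2$, that is, $(m-9)s\le c-3$. This contradicts $m\ge10$ and $s>c$. ■

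Füredi (1996b) proved that $\mathrm{ex}(q^2+q+1,C_4)=\frac12q(q+1)^2$ for prime powers $q>13$. The value is attained by the polarity graph of a projective plane. Together with Lemma 2, this gives the following.

**Corollary 4** *For $m\ge10$ and $n\to\infty$, we have $\sigma(\mathcal P)=(\frac12+o(1))\sqrt{s-1}\,n^{3/2}$. In particular, if $m$ and $c$ are fixed, the optimal fraction of pairs to query tends to $1-1/\sqrt m$. If $r=3$ and $n=q^2+q+1$ for a prime power $q>13$, the optimal number of queries is exactly $\binom n2-\frac12q(q+1)^2$.*

## 4. Learning hyperstars

Removing the center of a hyperstar leaves $m$ disjoint blocks of size $s$. Two non-center vertices have distance 1 if they share a block, and distance 2 otherwise. This suggests the next definition, whose name is borrowed from design theory.

**Definition 5** *Let $\mathcal A$ and $\mathcal B$ be partitions of the same non-empty set into $s$-sets, with no common block. Their* trade *is the graph of all pairs that share a block in exactly one of the two partitions.*

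Each block of either partition is cut by the other into at least two *pieces*. Vertices in different pieces of a block are adjacent in the trade.

For an example, take $k\ge2$ distinct vertices $v_1,\dots,v_k$ and disjoint $(s-1)$-sets $A_1,\dots,A_k$ avoiding them. Join all of $A_i$ to $v_i$ and $v_{i+1}$, with indices modulo $k$. We call this graph a *ring*. It is the trade of the partitions $\{A_i\cup\{v_i\}\}_i$ and $\{A_i\cup\{v_{i+1}\}\}_i$. The ring with $k=2$ is $K_{2,2s-2}$, so trade-free graphs have codegrees at most $2s-3$. For $s=2$, the rings are the even cycles.

**Lemma 6** *Every graph that is safe for $\mathcal S$ is trade-free.*

**Proof** Since $c<s$, a trade covers at most $ms$ vertices. Choose a center outside it, and extend both partitions by the same further blocks. The difference graph of the two resulting hyperstars is the trade. ■

Excluding $K_{2,2s-2}$ alone permits about $\frac12\sqrt{2s-3}\,n^{3/2}$ edges. Longer rings lower the constant.

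**Lemma 7** *Uniformly for $s\ge3$, a trade-free graph on $V$ has at most $(\frac12+o(1))\sqrt{s-2}\,n^{3/2}$ edges.*

**Proof** Let $\delta=m^{-1/4}$ and $k=\lceil2/\delta\rceil$. If $k$ vertices had degree above $\delta n$, their neighborhoods would cover at least $k\delta n-k^2s>n$ vertices, for large $m$. After deleting at most $kn=o(n^{3/2})$ edges, we may thus assume that all degrees are at most $\delta n$.

Fix $\varepsilon>0$. Call a pair of distinct vertices *heavy* if its codegree is at least $s-1+\lfloor\varepsilon s\rfloor$, and suppose there are $\beta n^2/2$ heavy pairs. Choose $v_1,\dots,v_4$ independently and uniformly. By two applications of Cauchy–Schwarz, all four cyclically consecutive pairs are heavy with probability at least $\beta^4$.

Let $N_i$ be the common neighborhood of $v_i$ and $v_{i+1}$, taken to be empty if they coincide. Then $|N_i|<2s$. Put
$$Z=\sum_{i<j}|N_i\cap N_j|+\sum_i|N_i\cap\{v_1,\dots,v_4\}|.$$
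For $j\ne i$, one of the two vertices defining $N_j$ is independent of $N_i$. It is adjacent to a given vertex with probability at most $\delta$. Hence $\mathbb EZ\le12s\delta+16s/n$. By Markov's inequality, with probability $1-o(1)$ we have $Z\le\varepsilon s$ and the $v_i$ are distinct.

If the four pairs are also heavy, each $N_i$ has $s-1$ vertices outside $\{v_1,\dots,v_4\}$ and outside the other $N_j$. These form a ring, which is impossible. Therefore $\beta=o(1)$, and
$$\sum_v\binom{\deg v}2\le(s-2+\varepsilon s+2s\beta)\frac{n^2}2.$$
Since $s\le3(s-2)$ and $\varepsilon$ is arbitrary, convexity gives the claim. ■

For $s=3$, a trade-free graph is close to a graph of girth at least five.

**Lemma 8** *For $s=3$, a trade-free graph on $V$ has at most $\mathrm{ex}(n,\{C_3,C_4\})+o(n^{3/2})$ edges.*

**Proof** Codegrees are at most 3, so $\sum_v(\deg v)^2=O(n^2)$. Let $\Delta=\sqrt{n\log n}$, and delete the $O(n^2/\Delta)=o(n^{3/2})$ edges at vertices of degree above $\Delta$. It suffices to show that maximal families of edge-disjoint 4-cycles and of edge-disjoint triangles have size $o(n^{3/2})$, since deleting their edges destroys all short cycles.

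Consider $N$ edge-disjoint 4-cycles. In each, call two opposite vertices *poles* and the other two *labels*. Put each vertex into a set $U$ independently with probability $p=1/(2\sqrt\Delta)$. Select a cycle if both poles lie in $U$ and neither label does. This has probability at least $p^2/4$.

At most $N\Delta/2$ pairs of cycles share a label. By edge-disjointness, such a pair has four distinct poles, so both cycles are selected with probability at most $p^4$. Discard one cycle from each such selected pair. The expected number of remaining cycles is at least
$$Np^2/4-N\Delta p^4/2=Np^2/8.$$
Their labels are distinct and lie outside $U$. Their pole pairs therefore form a forest on $U$, because a cycle or a repeated pair would give a ring. Thus $Np^2/8\le pn$, and $N\le16n\sqrt\Delta=o(n^{3/2})$.

Next consider $M\ge3\Delta$ edge-disjoint triangles, and let $k=\lfloor M/(3\Delta)\rfloor$. Each triangle meets at most $3\Delta/2$ members of the family. Choosing greedily, we find at least $(M/2)^k/k!\ge\Delta^k$ sets of $k$ vertex-disjoint triangles. If two of these sets covered the same vertices, removing their common triangles would give a trade. Hence $\Delta^k\le2^n$, and $M=O(n\Delta/\log n)=o(n^{3/2})$. ■

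The triangle step is related to the work of Janzer et al. (2024) on regular subgraphs of linear hypergraphs.

To construct dense trade-free graphs, we reduce the infinite family of trades to a few small subgraphs.

**Lemma 9** *Let $s\ge3$. A $K_{2,s-1}$-free trade contains a triangle and a $K_{2,s-2}$. If $s\ge4$, it also contains a $K_4$ or a $K_{3,3}$.*

**Proof** Fix $X\in\mathcal A$. A piece $X\cap Y$ of size $a$, where $Y\in\mathcal B$, is completely joined to the $2(s-a)\ge2$ vertices of $X\triangle Y$. All codegrees are at most $s-2$, so $a\le s-2$. If $a\ge2$, we also get $2(s-a)\le s-2$, and so $a>s/2$.

Thus at most one piece of $X$ is not a singleton, and at least two are singletons. Two singletons are adjacent to each other and to the other $s-2$ vertices of $X$. This proves the first claim.

Let $s\ge4$. Four pieces give a $K_4$. Otherwise the pieces have sizes $1,1,s-2$, where $s-2>s/2$. The large piece then has at least three vertices and is completely joined to four others. ■

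**Lemma 10** *For fixed $t\ge2$, there are $n$-vertex graphs with $(\frac12-o(1))\sqrt t\,n^{3/2}$ edges and no $K_{2,t+1}$, $K_{3,3}$ or $K_4$.*

The proof, in Appendix A, deletes $O(n)$ edges from Füredi's graphs. Livinsky (2021) showed that these graphs are $K_{3,3}$-free for special parameters, and Pohoata et al. (2026) showed that they exclude $K_{3,t}$.

## 5. Learning hypertrees

We now show that the graphs suggested by hyperstars work for all hypertrees.

Root a hypertree at a hyperedge $e$. The *level* $\lambda(v)$ is the distance from $v$ to the nearest vertex of $e$. Every other hyperedge consists of a junction on some level $i-1$ and $s$ vertices on level $i$. Following Fallat et al. (2024), we call these $s$ vertices a *thrust*. The junction lies inside $e$ or inside a single thrust, and we call that set the *parent* of the thrust. The thrusts partition $V\setminus e$. Two vertices on the same positive level have distance 1 exactly when they share a thrust.

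**Lemma 11** *Let $H,H'\in\mathcal T$ be distinct, and let $\rho,\rho'$ be isolated in $D=D(H,H')$ with $d(\rho,\rho')=k\ge2$. Root $H$ at the first hyperedge $e$ on a shortest path from $\rho$ to $\rho'$. Then*

*(a) $D$ contains a trade in which one partition consists of thrusts of $H$, or*

*(b) some thrust of $H$ is completely joined in $D$ to two vertices of its parent.*

**Proof** We first claim that
$$\lambda(v)=\max\{d(\rho,v)-1,\ d(\rho',v)-k\}.\tag{2}$$
Every vertex of $e$ is within distance 1 of $\rho$ and within distance $k$ of $\rho'$. So both terms are at most $\lambda(v)$. If $v=\rho$, or if $v\notin e$ is reached from $e$ through a junction containing $\rho$, the second term equals $\lambda(v)$. In all other cases the first term does.

Root $H'$ by the same rule. By (2), the two hypertrees have the same levels, and in particular the same root. If they partition some level into thrusts differently, removing the common thrusts gives (a).

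Otherwise they have the same thrusts. Some thrust $X$ is then attached to a junction $J$ in $H$ and to a junction $J'\ne J$ in $H'$. Let $Y\supseteq J$ be its parent in $H$.

If $J'\subseteq Y$, then $J\triangle J'$ has at least two vertices. Each has distance 1 from the vertices of $X$ in exactly one of the hypertrees, which gives (b).

If $J'\not\subseteq Y$, then $J'$ lies in another thrust on the level of $Y$. In $H'$, every path from $X$ to $Y$ passes through $J'$, so it has length at least 3. In $H$, all distances between $X$ and $Y$ are at most 2. Again (b) holds. ■

**Theorem 12** *Let $\mathcal S\subseteq\mathcal H\subseteq\mathcal T$. As $m\to\infty$, uniformly in $r$ and $c$,*
$$\sigma(\mathcal H)=\begin{cases}\frac32n-O(1)&\text{if }s=2,\\[2pt] \mathrm{ex}(n,\{C_3,C_4\})+o(n^{3/2})&\text{if }s=3,\\[2pt] \left(\frac12+o(1)\right)\sqrt{s-2}\;n^{3/2}&\text{if }s\ge4.\end{cases}$$

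**Proof** The upper bounds follow from Lemmas 6–8 and the standard fact that a graph without even cycles has at most $3(n-1)/2$ edges.

For the lower bounds, note that any $r+1$ vertices include two at distance at least 2. By Lemma 11, every trade-free, $K_{2,s}$-free graph with $r+1$ isolated vertices is safe for $\mathcal T$. It remains to construct such a graph on the other $n-r-1=(1-o(1))n$ vertices.

- If $s=2$, then $r=3$ and $n$ is odd. Take $(n-5)/2$ triangles sharing one vertex. This graph has no even cycle, whereas every trade is a union of even cycles.
- If $s=3$, take an extremal $\{C_3,C_4\}$-free graph on $V$ and delete the $O(n)$ edges at $r+1\le6$ vertices. It is trade-free by Lemma 9.
- If $s\ge4$ is fixed, apply Lemma 10 with $t=s-2$. The graph is trade-free by Lemma 9.
- If $s\to\infty$, apply Lemma 2 with $t=s-3$. The graph has no $K_{2,s-2}$, so it is trade-free by Lemma 9. Moreover, $\sqrt{s-3}\sim\sqrt{s-2}$.

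Uniformity follows because every sequence of parameters has a subsequence on which $s$ is constant or tends to infinity. ■

We do not evaluate $\mathrm{ex}(n,\{C_3,C_4\})$. The classical bounds place it between $(\frac1{2\sqrt2}-o(1))n^{3/2}$ and $(\frac12+o(1))n^{3/2}$; see *Dense graphs of girth five* (2026) for recent work.

**Remark 13** *Consider learning a partition of $n=ms$ objects into blocks of size $s$ from non-adaptive same-block queries. A query set succeeds exactly when its complement is trade-free. The proofs of Lemmas 7–10 do not use the center, so the formula of Theorem 12 holds for this problem as well.*

## 6. Learning with randomization

A *randomized* non-adaptive learner draws a set of at most $Q$ queries. For every target, it must answer correctly with probability at least $2/3$. We say that it skips $\binom n2-Q$ pairs.

For a fixed query set and a family of targets, call a target *ambiguous* if another member of the family gives the same answers. Any output rule is correct on at most half of the ambiguous targets. If every set of at most $Q$ queries leaves 90% of a fixed family ambiguous, averaging therefore rules out a randomized learner with $Q$ queries.

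**Theorem 14** *Fix $r$ and $c$, and let $\mathcal S\subseteq\mathcal H\subseteq\mathcal T$. The maximum number of pairs that a randomized learner for $\mathcal H$ can skip is $\Theta(n^{2-1/(2s-2)})$.*

**Proof** The learner reserves $r+1$ vertices and splits the others evenly into $V_1$ and $V_2$. It skips each pair between $V_1$ and $V_2$ independently with probability $p=(10m)^{-1/(2s-2)}$, and outputs any consistent hypertree. It gives up if fewer than half the expected number of pairs are skipped, which has probability $o(1)$.

Fix the target and two reserved vertices at distance at least 2. This fixes the thrusts in Lemma 11. The skipped graph contains a configuration of type (b) with probability at most $mr^2p^{2s}=o(1)$.

Suppose it contains a trade of type (a). Since the graph is bipartite, each block has exactly two pieces, namely its intersections with $V_1$ and $V_2$. Following the pieces, we find distinct thrusts $X_1,\dots,X_k$, with $k\ge2$, such that the sets $(X_i\cap V_1)\cup(X_{i+1}\cap V_2)$ are blocks of the other partition, cyclically. The sequence determines these $2k$ blocks, and they require at least $2k(s-1)$ distinct skipped pairs. So (a) has probability at most
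$$\sum_{k\ge2}m^kp^{2k(s-1)}=\sum_{k\ge2}10^{-k}<\tfrac1{10}.$$

For the converse, fix a center, let $W$ be the other $N=ms$ vertices, and consider all hyperstars with this center. Suppose the skipped graph $F$ has at least $Cn^{2-1/(2s-2)}$ edges, where $C$ is a large constant. Call $(u,A)\in W\times W^{s-1}$ *good* if $u$ is adjacent in $F$ to every entry of $A$. By convexity, the fraction $\theta$ of good tuples is at least $C^{s-1}n^{-1/2}$ for large $n$. So we can make $\theta^2N$ as large as we wish.

We use the coupling from entropy proofs of Sidorenko's inequality (see Szegedy, 2014). Choose a uniform good tuple $(u,A)$. Choose $v$ uniformly subject to $(v,A)$ being good. Let $B$ be a conditionally independent copy of $A$ given $(u,v)$. Each of $(u,A)$, $(v,A)$, $(u,B)$ and $(v,B)$ is then a uniform good tuple.

All densities below are relative to uniform distributions. Let $q(u,v)$ be the density of $(u,v)$, and let $\delta(A)$ be the fraction of $w\in W$ for which $(w,A)$ is good. On its support, $(u,A,v,B)$ has density
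$$\pi=\frac1{\theta\,\delta(A)}\cdot\frac1{\theta\,\delta(B)\,q(u,v)}.$$
The first factor is the density of $(u,A,v)$, and the second is the conditional density of $B$.

Let $\varepsilon=1/100$. Each of the events $\delta(A)<\varepsilon\theta$, $\delta(B)<\varepsilon\theta$ and $q(u,v)<\varepsilon$ has probability at most $\varepsilon$. Outside them, the two factors are at most $\varepsilon^{-1}\theta^{-2}$ and $\varepsilon^{-2}\theta^{-2}$. The probability that none of them occurs but two of the $2s$ entries coincide is thus $O(s^2/(\varepsilon^2\theta^2N))$. This is at most $\varepsilon$ for large $C$.

Define $g$ to be zero on these four events and equal to $\pi$ elsewhere. It is a symmetric function of $x=(u,A)$ and $y=(v,B)$. For independent uniform $x$ and $y$,
$$1-4\varepsilon\le\mathbb E\,g\le1,\qquad \mathbb E_y\,g(x,y)\le\frac{\mathbf 1[x\text{ is good}]}\theta,\qquad g\le\varepsilon^{-3}\theta^{-4}.$$

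Cut a random ordering of $W$ into $s$-tuples $X_1,\dots,X_m$. These are the blocks of a uniformly random hyperstar. Let $Z=\sum_{i<j}g(X_i,X_j)$. Two blocks have joint density at least 1 on tuples with distinct entries, and any four have joint density at most $1+o(1)$. Hence $\mathbb EZ\ge(1-4\varepsilon)\binom m2$. Separating the terms of $Z^2$ that share zero, one or two indices gives
$$\mathbb EZ^2\le(1+o(1))\left[\binom m2^2+\frac{m^3}\theta+\frac{m^2}{\varepsilon^3\theta^4}\right]\le1.02\binom m2^2$$
for large $C$ and $n$. Thus $\Pr[Z>0]\ge0.96^2/1.02>0.9$.

If $Z>0$, there are blocks $(u,A)$ and $(v,B)$ such that all pairs between $\{u,v\}$ and $A\cup B$ are skipped. Exchanging $u$ and $v$ changes no answer, so the hyperstar is ambiguous. ■

For large hyperedges, randomization changes the order of the query complexity itself. Deterministic learners still need $(1-o(1))\binom n2$ queries, by Corollary 4 and Theorem 12.

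**Theorem 15** *For all sufficiently large $m$, the randomized non-adaptive query complexity is $\Theta(nm)$ for $\mathcal P$, and $\Theta(\min\{n^2,nm\log m\})$ for $\mathcal S$ and $\mathcal T$. The implied constants are absolute.*

The proof is given in Appendix B.

## 7. Conclusions

Which distances of a uniform hypertree can be left unmeasured is a forbidden subgraph problem. Hyperpaths have the single obstruction $K_{2,s}$. For general hypertrees, the answer is asymptotically decided by trades, which already occur in hyperstars.

Our proof of Theorem 3 does not cover $3\le m\le9$. We also leave open the optimal fraction of queries for hyperstars when $m$ is fixed and $r$ grows, and whether $\sigma(\mathcal S)=\sigma(\mathcal T)$ holds exactly for large $m$.

## Appendix A. Proof of Lemma 10

Choose a prime $q\equiv1\pmod t$ with $6^t<q\le\sqrt{tn}$ and $q\sim\sqrt{tn}$. Let $\Gamma=\langle\gamma\rangle$ be the subgroup of $\mathbb F_q^*$ of order $t$. The vertices of Füredi's graph are the $\Gamma$-orbits of non-zero vectors in $\mathbb F_q^2$. Distinct orbits, represented by $x$ and $y$, are adjacent if $x\cdot y\in\Gamma$. This graph is $K_{2,t+1}$-free and has minimum degree at least $q-1$ (Füredi, 1996a). We pad it with isolated vertices to order $n$.

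*There is no $K_{3,3}$.* Suppose $x_1,x_2,x_3$ and $y_1,y_2,y_3$ represent one. Representatives of distinct vertices with a common neighbor are linearly independent, since a factor of proportionality would lie in $\Gamma$. So the matrix $M=(x_i\cdot y_j)$ is singular, but all its $2\times2$ minors are non-zero.

Let $\zeta$ be a primitive complex $t$-th root of unity. Obtain $\tilde M$ by replacing each entry $\gamma^a$ with $\zeta^a$. The ring homomorphism $\mathbb Z[\zeta]\to\mathbb F_q$ given by $\zeta\mapsto\gamma$ sends $\tilde M$ to $M$. Hence the $2\times2$ minors of $\tilde M$ are non-zero, and the algebraic norm of $\det\tilde M$ is divisible by $q$. This norm has absolute value at most $6^t<q$, so $\det\tilde M=0$.

Scale the columns of $\tilde M$ so that its rows are $\mathbf 1,z,w$. All entries still have modulus 1. By the condition on minors, the $z_j$ are distinct, and $w=\alpha\mathbf 1+\beta z$ with $\alpha,\beta\ne0$. The three points $z_j$ then lie on the two different circles $|\xi|=1$ and $|\alpha+\beta\xi|=1$, a contradiction.

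*Only $O(n)$ edges lie in a $K_4$.* Let $x_1,\dots,x_4$ represent a $K_4$. Write $g_i=x_i\cdot x_i$, and $h_{ij}=x_i\cdot x_j\in\Gamma$ for $i<j$. Fix the $h_{ij}$ in one of $t^6$ ways. The matrix $(x_i\cdot x_j)$ with $i\in\{1,2,3\}$ and $j\in\{1,2,4\}$ is singular. Expanding its determinant gives
$$(h_{34}g_1+a_1)\,g_2=a_2g_1+a_3,$$
where the $a_i$ depend only on the $h_{ij}$.

We count the possible pairs $(x_1,x_2)$. The factor in parentheses vanishes for one value of $g_1$, and thus for at most $2q$ vectors $x_1$. Each leaves $q$ choices of $x_2$ on the line $x_1\cdot x_2=h_{12}$.

For every other $x_1$, the value $g_2$ is determined. Parametrize the line as $x_2=b+\mu w$. It misses the origin, so $b,w$ form a basis, and $b\cdot w$ and $w\cdot w$ do not both vanish. Thus $x_2\cdot x_2$ is a non-constant polynomial in $\mu$ of degree at most 2. This leaves at most two choices of $x_2$.

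In total, at most $4t^6q^2=O(n)$ edges lie in a $K_4$. Deleting them proves the lemma. ■

## Appendix B. Proof of Theorem 15

*Upper bounds.* We use the standard device of random landmarks, as Chakrabarty et al. (2026) do for partitions. Sample $k$ vertices independently and uniformly, and query all pairs containing one of them. Since $s/n>1/(m+1)$, a given $s$-set is missed with probability at most $e^{-k/(m+1)}$.

For $\mathcal P$, take $k=\lceil(m+1)\ln6\rceil$. With probability at least $2/3$, both ends contain a landmark. Two such landmarks are recognized by their distance $m$, and they determine $L$ and $R$.

For $\mathcal T$, take $k=\lceil(m+1)\ln(6m)\rceil$. The incidence tree has fewer than $2m$ edges. So there are fewer than $2m$ sets $f\setminus J$, where $f$ is a hyperedge and $J\subset f$ is a junction. With probability at least $2/3$, all of them contain a landmark. Private landmarks in two leaf hyperedges then serve as $\rho,\rho'$ in Lemma 11, and every thrust contains a landmark. Both alternatives of that lemma require a thrust with no isolated vertex in $D$. Hence no other hypertree is consistent with the answers. The bound $O(n^2)$ is trivial.

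*Lower bound for $\mathcal P$.* Label a fixed hyperpath uniformly at random. The exchange in Theorem 3 changes $2s$ distances, each of which is queried with probability at most $Q/\binom n2$. The success probability is therefore at most $\frac12+sQ/\binom n2$. This forces $Q\ge\binom n2/(6s)=\Omega(nm)$.

*Lower bound for $\mathcal S$.* Let $\delta=\min\{1,(\ln m)/s\}/300$, and fix at most $\delta n^2$ queries. Fewer than $n/4$ vertices occur in more than $8\delta n$ queries. Call the others *light*.

Fix a center, and reveal a uniformly random partition of the other vertices in $\lfloor m/8\rfloor$ steps. In each step, choose two unrevealed light vertices $u,v$, and reveal the other members of their blocks one at a time. At least $n/2$ non-center vertices always remain unrevealed, so this is possible.

Each revealed member is uniform among at least $n/2$ candidates. At most $16\delta n+1\le17\delta n$ of these equal $v$ or are queried with $u$ or $v$. Whatever happened earlier, a step avoids all such candidates with probability at least
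$$(1-34\delta)^{2s}\ge e^{-136\delta s}\ge m^{-1/2}.$$
In that case $u$ and $v$ lie in different blocks, and exchanging them changes no answer. So the hyperstar is ambiguous with probability at least $1-(1-m^{-1/2})^{\lfloor m/8\rfloor}=1-o(1)$. A randomized learner therefore needs more than $\delta n^2=\Omega(\min\{n^2,nm\log m\})$ queries. ■
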